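\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\lab}{\mathsf{B}}
\newcommand{\hlab}{\hat{\mathsf{B}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Mbar}{\overline{M}}
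\newcommand{\ind}{\stackrel{\text{ind}}{\sim}}

\title{Outliers and the convergence rate of Gibbs samplers for linear mixed models with heavy-tailed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed random effects protect a linear mixed model against outliers, and the usual three-block Gibbs sampler for this model is known to be geometrically ergodic under mild conditions. We ask whether the sampler is itself robust to outliers. For normal, Student-$t$ and slash components, with any design and with tail parameters on finite grids, we determine the relaxation time and the largest asymptotic variance of a bounded function up to logarithmic factors, uniformly over all responses. For an outlier of size $R$ they grow like $R^\Gamma$ and $R^\gamma$, with exponents given explicitly by the prior shapes, the smallest grid points and ranks of submatrices of the design. With normal errors, $\Gamma>0$ exactly when the random effects can absorb the outlier. Rank deficiency, which is harmless for geometric ergodicity, can make $\gamma$ positive. With separate weights for intercepts and slopes, one outlying subject with a single observation makes the Monte Carlo variance of posterior probabilities of the tail parameters grow like $R^\nu$, where $\nu$ is the smallest point of their common grid. When each subject has one shared weight and there are enough residual degrees of freedom, $\gamma=0$ for every outlier.
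\end{abstract}

\noindent\textbf{Keywords:} asymptotic variance; heavy-tailed random effects; metastability; outlier; rank-deficient design; relaxation time.

\section{Introduction}

Student-$t$ random effects allow a few subjects to lie far from the others without dominating the fit of a linear mixed model \citep{Lange1989,Pinheiro2001}. The posterior is commonly simulated by a Gibbs sampler that updates in turn the precisions, the latent weights and the effects. Since the model is chosen because outliers are expected, it matters how this sampler behaves when they occur. We study how its rate of convergence and its Monte Carlo errors depend on the response, and in particular on the size and direction of an outlier.

The existing theory holds the response fixed. Geometric ergodicity was established for normal random effects by \citet{RH2015} and \citet{AH2017}, and for scale mixtures of normals by \citet{dCHa}. \citet{dCHb} extended it to several components, rank-deficient designs, shared weights and tail parameters on finite grids, and \citet{dCHc} added heavy-tailed errors. These results are qualitative, and their drift constants depend on the data. For Student-$t$ random effects with individual weights, \citet{dCHb} find that the rank of the design enters only through mild conditions on the gamma priors. Other work describes how convergence depends on the tails of the model \citep{PR2008} or on the number of groups \citep{AZ2024}.

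The limit in which some observations tend to infinity is classical for the posterior itself \citep{Dawid1973,OHagan1979}; see \citet{GH2023} for Student-$t$ regression. It is also known that posteriors of variance components can be bimodal \citep{LH2003}, and that outliers can stall Gibbs samplers for finite mixtures \citep{JP1996,Swanson2024}. We know of no earlier result that gives the order of the convergence rate of a mixed-model sampler in this limit.

Our answer is expressed through the \emph{explanations} of an outlier, which are the minimal sets of errors and random effects that can produce it. To change explanation, the sampler has to pass through a state in which the variances required by both are large. Theorem~\ref{thm:ray} shows that the costs of these states determine the exact exponents of the relaxation time and of the worst asymptotic variance. It follows from Theorem~\ref{thm:all}, which holds for every response and so allows outliers of many different sizes. Corollaries~\ref{cor:normal}--\ref{cor:single} evaluate the exponents for normal errors. Propositions~\ref{prop:start} and~\ref{prop:other} show that the slowdown is met from ordinary starting values and survives the usual modifications of the algorithm.

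For practice, the results separate two models that geometric ergodicity does not distinguish. If the intercept and slope of a subject have separate weights, one outlying subject observed once can make Monte Carlo variances grow polynomially. If they share a weight, and the design has enough residual degrees of freedom, no outlier has this effect on a bounded function.

The exponent of the relaxation time has the form of the critical depth in simulated annealing \citep{HS1988}. The proof also borrows the decomposition into overlapping pieces of \citet{MR2002} and the use of a drift inequality to localize a Poincar\'e inequality from \citet{BBCG2008}. The main step is to find pieces on which all estimates are uniform in the data. They are polyhedra in the log-precisions, one for each basis of the design, and on each of them the posterior is comparable to a log-concave measure.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} gives the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:app} computes the exponents for a longitudinal design, and Section~\ref{sec:disc} lists limitations. A lemma on products of projections is proved in Appendix~\ref{app:op}.

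\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
We use the model of \citet{dCHb}, and allow the errors to be heavy-tailed as well. The fixed-effects design $X$ is $N\times p$ and the random-effects design $Z=(Z_1\ \cdots\ Z_K)$ is $N\times q$, with $q_k$ columns in $Z_k$. The errors $\varepsilon$ are treated as component $0$, with $Z_0=I_N$ and $q_0=N$. Put $A=(I_N\ Z)$ and $x=(\varepsilon^T,u^T)^T$. Write $A_i$ for column $i$ of $A$, $k(i)$ for its component, and $A_S$ for the submatrix with columns in $S$.

Each component is normal, Student-$t$ or slash. The coordinates of a non-normal component are partitioned into blocks $b$ of sizes $n_b$, and each block has a weight $\eta_b$. We speak of \emph{individual} weights when $n_b=1$. Let $b(i)$ be the block of $i$, and set $\eta_{b(i)}=1$ in a normal component. The model is
\begin{align}
y&=X\beta+Ax,\qquad x_i\mid\lambda,\eta\ind\N(0,\tau_i^{-1}),\qquad\tau_i=\lambda_{k(i)}\eta_{b(i)},\label{eq:model}\\
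\beta&\sim\N_p(0,I),\qquad\lambda_k\sim\Ga(a_k,b_k),\qquad d_k\sim\pi_k,\label{eq:prior}
\end{align}
with independent priors and $a_k,b_k>0$. The prior $\pi_k$ charges every point of a finite set $\mathcal D_k\subset(0,\infty)$. Given $d_k$, the weights of component $k$ are independent, with law $\Ga(d_k/2,d_k/2)$ in the Student-$t$ case and $\mathrm{Beta}(d_k/2,1)$ in the slash case. Let $\nu_k=\min\mathcal D_k$, with $\nu_k=\infty$ for a normal component.

An affine change of variables reduces any proper normal prior on $\beta$ to the one in \eqref{eq:prior}, and known shape matrices can be absorbed into $Z$. We impose no condition on the ranks of $X$ and $Z$ or on the shapes $a_k$.

\subsection{Full conditionals}
Let $\theta=(\beta,u)$. Given $y$, the vector $x$ is an affine function of $\theta$. One sweep of the sampler has three steps.
\begin{enumerate}[label=(\roman*)]
\item Draw the $\lambda_k$ independently from $\Ga\big(a_k+\frac{q_k}2,\,b_k+\frac12\sum_{k(i)=k}\eta_{b(i)}x_i^2\big)$.
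\item Draw $(d,\eta)$ given $(\lambda,\theta)$. Given $d$ as well, the weights are independent. In a Student-$t$ component $k$, $\eta_b$ is $\Ga\big(\frac{d_k+n_b}2,\frac{d_k+\lambda_k\norm{x_b}^2}2\big)$. In a slash component its density on $(0,1]$ is proportional to $\eta^{(d_k+n_b)/2-1}\exp(-\eta\lambda_k\norm{x_b}^2/2)$.
\item Draw $\theta$ from the normal density proportional to $e^{-U/2}$, where $U=\norm\beta^2+\sum_i\tau_ix_i^2$.
\end{enumerate}

\subsection{The Markov chain}
Let $P$ be the kernel of a sweep and $\pi$ the posterior. Let $\rho(y)$ be the infimum of the numbers $\rho\in(0,1]$ for which there is a finite function $C$ such that $\norm{P^n(\mathsf x,\cdot)-\pi}_{\mathrm{TV}}\le C(\mathsf x)\rho^n$ for all states $\mathsf x$ and all $n$. Let $\sigma^2(f)$ be the asymptotic variance of the ergodic averages of $f$ under stationarity. We study
\[
\trel(y)=\frac1{1-\rho(y)},\qquad v(y)=\sup_{|f|\le1}\sigma^2(f).
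\]
The first is the relaxation time. The second governs the length of run needed to estimate an arbitrary posterior probability with a given standard error.

\section{Main results}\label{sec:results}

\subsection{Notation}
List all the $\lambda_k$ and $\eta_b$ as $\omega_1,\dots,\omega_J$. Let $I_j$ be the component or block to which $\omega_j$ applies. Put $\alpha_j=2a_k$ if $\omega_j=\lambda_k$, and $\alpha_j=\nu_k$ if $\omega_j$ is a weight of component $k$. A set $T\subset\{1,\dots,J\}$ \emph{covers} a set $S$ of coordinates if $S\subset I(T):=\bigcup_{j\in T}I_j$. The \emph{cost} of $S$ is
\begin{equation}\label{eq:cost}
e(S)=\min_{T\text{ covers }S}\chi(T),\qquad\chi(T)=\sum_{j\in T}\alpha_j+\rank(A_{I(T)}).
\end{equation}

Fix $w\in\R^N\setminus\{0\}$. An \emph{explanation} of $w$ is a set $S$ that is minimal subject to $w\in\col(A_S)$. Let $e_*$ be the smallest cost of an explanation. The \emph{barrier} between two explanations is
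\[
h(S,S')=\min\ \max_{1\le l\le L}e(S_{l-1}\cup S_l),
\]
where the minimum is over sequences of explanations $S=S_0,\dots,S_L=S'$ with $L\ge1$. Thus $h(S,S)=e(S)$. Maximizing over pairs of explanations, define
\begin{align*}
\Gamma(w)&=\max_{S,S'}\big[h(S,S')-\max\{e(S),e(S')\}\big],\\
\gamma(w)&=\max_{S,S'}\big[h(S,S')-2\max\{e(S),e(S')\}\big]+e_* .
\end{align*}
These satisfy $0\le\gamma(w)\le\Gamma(w)$. They do not involve $X$, the rates $b_k$, or any grid point other than the smallest of each grid.

\subsection{Growing outliers}

\begin{theorem}\label{thm:ray}
Let $y=y_0+Rw$, with $y_0$ and $w\ne0$ fixed. There is $C<\infty$ such that, for all large $R$, the ratios
\[
\trel(y)/R^{\Gamma(w)}\qquad\text{and}\qquad v(y)/R^{\gamma(w)}
\]
lie between $(\log R)^{-C}$ and $(\log R)^C$. If the minimum defining $e(S\cup S')$ is attained by only one cover for all explanations $S$ and $S'$, then both ratios lie between two positive constants.
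\end{theorem}

An explanation $S$ carries posterior mass of about $R^{e_*-e(S)}$. This counting of powers is familiar from the study of posterior robustness. For Student-$t$ errors, for example, \eqref{eq:cost} compares $(\nu_0+1)|S|$ with $2a_0+N$, as in the breakdown condition of \citet{GH2023}. The barriers describe the sampler. The two exponents differ because an explanation can be hard to leave and yet too improbable to affect the variance of a bounded function.

\subsection{Normal errors, rank deficiency and shared weights}
In this subsection the errors are normal and $r=\rank(Z)$. For $w\in\col(Z)$, let $\alpha_*(w)$ be the minimum of $\sum_{j\in T}\alpha_j$ over the sets $T$ that exclude $\lambda_0$ and satisfy $w\in\col(A_{I(T)})$.

We say that the blocks are \emph{independent} if the column spaces of the random-effect blocks form a direct sum, a normal component counting as one block. This holds when $Z$ has full column rank. It also holds for every subject-specific design with one shared weight per subject.

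\begin{corollary}\label{cor:normal}
Suppose that the errors are normal.
\begin{enumerate}
\item $\Gamma(w)>0$ if and only if $w\in\col(Z)$.
\item Suppose that the blocks are independent and $N-r\ge4\sum_{k\ge1}a_k$. Then $\gamma(w)=0$ for every $w$. If $w\in\col(Z)$ has a non-zero part in exactly $m_k$ blocks of component $k$, then
\[
\Gamma(w)=\alpha_*(w)=\sum_{k:m_k>0}\min\{2a_k,m_k\nu_k\}.
\]
\end{enumerate}
\end{corollary}

By (a), the outliers that slow the sampler polynomially are precisely those that the random effects can accommodate. With individual weights and a common smallest grid point, the first conclusion of (b) has a converse, provided that the components are large enough.

\begin{corollary}\label{cor:rank}
Suppose that the errors are normal, that all random effects have individual weights, and that $\nu_1=\dots=\nu_K=\nu<\infty$. Suppose that the non-zero columns of $Z$ are linearly dependent, and let $\kappa$ be the smallest size of a dependent set of them. If $\rank(Z_k)\ge(\nu+1)\kappa$ for all $k$, then there is $w$ with
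\[
\gamma(w)\ge(\nu+1)\lfloor\kappa/2\rfloor-1\ge\nu .
\]
\end{corollary}

The case $\kappa=2$ arises from a subject with a random intercept and slope who is observed once, at a non-zero time.

\begin{corollary}\label{cor:single}
Suppose that the errors are normal and that $w$ is the unit vector of one observation. Suppose that one column of $Z_1$ and one column of $Z_2$ are non-zero multiples of $w$, and that all other columns of $Z$ vanish at that observation. Let components $1$ and $2$ have individual weights, with $\nu_1\le\nu_2<\infty$ and $\rank(Z_k)\ge\nu_1+\nu_2+1$ for $k=1,2$. Then
\[
\Gamma(w)=\nu_1,\qquad\gamma(w)=\max\{2\nu_1-\nu_2,0\}.
\]
If $\nu_1=\nu_2=\nu$ and $\nu\le d^\circ<\max\mathcal D_1$, then $\sigma^2(\mathbf 1\{d_1\le d^\circ\})=R^{\nu+o(1)}$ for $y=y_0+Rw$.
\end{corollary}

In the last case, the component that absorbs the outlier has its tail parameter pushed to the bottom of the grid. The evidence for heavy tails then moves from one component to the other only on the time scale $R^\nu$.

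\subsection{Starting values and other samplers}
In both propositions $y=y_0+Rw$ and $R\to\infty$. The first shows that a chain started without regard to the outlier attributes it to the error variance for a polynomially long time.

\begin{proposition}\label{prop:start}
Suppose that the errors are normal, $w\in\col(Z)$ and $e_*<2a_0+N$. For every fixed state $\mathsf x$ and every $\epsilon>0$, $\norm{P^n(\mathsf x,\cdot)-\pi}_{\mathrm{TV}}\to1$ uniformly over $1\le n\le R^{\alpha_*(w)-\epsilon}$.
\end{proposition}

\begin{proposition}\label{prop:other}
Suppose that $\Gamma(w)>0$. Consider a sampler whose sweep is a composition of a bounded number of $\pi$-invariant kernels, each of which either leaves $\theta$ unchanged or changes at most one of the $\omega_j$. There is an event, depending on $R$, whose indicator has stationary autocorrelation at least $1-nR^{-\Gamma(w)+o(1)}$ at every lag $n$.
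\end{proposition}

This class includes all scan orders, exact draws of $(\lambda,d,\eta)$ given $\theta$, and updates of one precision or weight with $\theta$ integrated out. It also includes non-centred or interweaved updates \citep{YM2011} of one precision at a time.

\subsection{Arbitrary responses}\label{sec:all}
Put $z_j=-\frac12\log\omega_j$, and define
\[
V(z)=XX^T+\sum_i\tau_i^{-1}A_iA_i^T,\qquad\phi(z)=\alpha^Tz+\tfrac12\log\det V(z),\qquad\mu(dz)=e^{-\phi(z)}dz .
\]
None of these depends on $y$. A \emph{basis} is a set $B$ of $N$ coordinates with $A_B$ invertible. Let $x^B(y)$ be the solution of $Ax=y$ supported on $B$, and let
\[
D_B=\big\{z:\ \omega_j\le1\text{ for all }j,\quad\tau_i\,x_i^B(y)^2\le1\text{ for all }i\big\}.
\]
Put $M_{BB'}=\mu(D_B\cap D_{B'})$, $M_B=M_{BB}$ and $M_*=\max_BM_B$. Let $\Mbar_{BB'}$ be the maximum of $\min_lM_{B_{l-1}B_l}$ over sequences of bases $B=B_0,\dots,B_L=B'$ with $L\ge1$. Finally, let
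\[
\mathcal T(y)=\max_{B,B'}\frac{\min\{M_B,M_{B'}\}}{\Mbar_{BB'}},\qquad
\mathcal V(y)=\max_{B,B'}\frac{\min\{M_B,M_{B'}\}^2}{M_*\,\Mbar_{BB'}} .
\]

\begin{theorem}\label{thm:all}
There is $C<\infty$, depending only on the designs and the priors, such that for every $y\in\R^N$, with $\ell=\log(2+\norm y)$,
\[
\frac{\mathcal T(y)}{C\ell^2}\le\trel(y)\le C\ell^2\,\mathcal T(y),\qquad\frac{\mathcal V(y)}C\le v(y)\le C\ell^2\,\mathcal V(y).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $y$. From Section~\ref{sec:proof-ray} on, they may depend on $y_0$ and $w$ but not on $R$. We write $a\asymp b$ for $cb\le a\le Cb$. For functions, $\norm\cdot$ is the norm of $L^2(\pi)$, and $L_0^2$ is the subspace of centred functions.

\subsection{Auxiliary results}
The first result is due to \citet{KLS1995}; see also \citet{Bobkov1999}.

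\begin{lemma}\label{lem:kls}
Let $\varpi$ be a probability on $\R^J$ with a log-concave density and covariance matrix $\Sigma$. Then $\Var_\varpi(g)\le C\tr(\Sigma)\int|\nabla g|^2d\varpi$ for every Lipschitz function $g$, with a universal constant $C$.
\end{lemma}

Steps (i)--(iii) act on $L^2(\pi)$ as orthogonal projections $P_1,P_2,P_3$, and $P=P_1P_2P_3$. Put
\[
\Dir(f)=\sum_{l=1}^3\norm{f-P_lf}^2,\qquad\delta=\inf_f\frac{\Dir(f)}{\Var_\pi(f)}\le3 .
\]
Although $P$ is not reversible, $\Dir$ controls both of our quantities. The next lemma is proved in Appendix~\ref{app:op}.

\begin{lemma}\label{lem:op}
Suppose that $\delta>0$.
\begin{enumerate}
\item The norm of $P$ on $L_0^2$ is at most $1-\delta/12$.
\item $\sigma^2(f)+\Var_\pi(f)\asymp\sup_g\Cov_\pi(f,g)^2/\Dir(g)$, with universal constants.
\item Let $\mathcal S\subset L_0^2$ be a subspace of dimension at most $k$ such that $\operatorname{dist}(f,\mathcal S)^2\le\Lambda\Dir(f)$ for all $f\in L^2_0$. If $\Lambda\delta\le c_k$, then $1-\rho(y)\le C_k\delta$. The positive constants $c_k,C_k$ depend only on $k$.
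\end{enumerate}
\end{lemma}

\subsection{The posterior of the log-precisions}
The vector $z$ ranges over the set $\Omega$ on which $z_j\ge0$ for every slash weight. We have $\tau_i=e^{-2s_i(z)}$, where $s_i(z)=\sum_{j:i\in I_j}z_j$. By the Cauchy--Binet formula, $\det V(z)$ is a positive combination of finitely many exponentials of linear forms with non-negative coefficients. Hence $\log\det V$ is convex, Lipschitz and non-decreasing in each coordinate. In particular $\phi$ is convex and Lipschitz, and $\phi(z)\ge\phi(0)+\alpha^Tz$ for $z\ge0$, so the $M_{BB'}$ are finite.

Given $d_k$, the prior density of $z_j$ for a Student-$t$ weight is proportional to $(\omega_je^{-\omega_j})^{d_k/2}$. For a slash weight it is proportional to $\omega_j^{d_k/2}$ on $\omega_j\le1$. Both bases are at most one, so the joint prior of the weights, summed over the grid, is comparable to its term with $d_k=\nu_k$. Let $m$ be the marginal density of the data at $y$, and let $Q(z)=y^TV(z)^{-1}y$. Since $y\mid z\sim\N(0,V(z))$, the posterior density of $z$ satisfies
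\begin{equation}\label{eq:post}
\pi(z)\asymp m^{-1}\exp\Big\{-\phi(z)-\tfrac12Q(z)-\sum_jb_j'\omega_j\Big\},\qquad z\in\Omega,
\end{equation}
with constants $b_j'>0$. For a slash weight we may take $b_j'=1$, because $\omega_j\le1$. Completing the square gives
\begin{equation}\label{eq:U}
Q(z)=\min_\theta U(z,\theta),\qquad U-Q\mid z\sim\chi^2_{p+q}.
\end{equation}

For a basis $B$ and $t\ge1$, let
\[
L_B(z)=\max\Big\{1,\ \max_j\omega_j,\ \max_i\tau_i\,x_i^B(y)^2\Big\},\qquad D_B(t)=\{z\in\Omega:L_B(z)\le t\}.
\]
Then $D_B(1)=D_B$. Each $D_B(t)$ is a convex polyhedron and is closed under increasing any coordinate. Adding $\frac12\log t$ to every coordinate maps $D_B(t)$ into $D_B$, so
\begin{equation}\label{eq:shift}
\mu\{D_B(t)\cap D_{B'}(t)\}\le t^CM_{BB'} .
\end{equation}
Taking $\beta=0$ and $x=x^B(y)$ in \eqref{eq:U} shows that $Q\le Nt$ on $D_B(t)$. By \eqref{eq:post},
\begin{equation}\label{eq:compare}
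\pi(dz)\le C\mu(dz)/m\ \text{ on }\Omega,\qquad\pi(dz)\asymp\mu(dz)/m\ \text{ on }D_B(t)\text{ for fixed }t .
\end{equation}

Fix an order of the bases, and let $\lab=\lab(z)$ be the first basis that minimizes $L_B(z)$. The next lemma attaches a basis to $\theta$ as well, and bounds the probability that the two disagree.

\begin{lemma}\label{lem:label}
Let $G=1+U+\sum_j\omega_j$. There is a basis $\hlab$, depending measurably on $\theta$ alone, such that
\begin{enumerate}
\item $L_{\lab}(z)\le L_{\hlab}(z)\le CG^3$ for all $(z,\theta)$;
\item $\pi(\lab=B,\hlab=B')\le CM_{BB'}/m$, and hence $\pi(\lab=B)\le CM_B/m$;
\item $m\asymp M_*$, and $\pi(G>t)\le Ce^{-ct}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimize $\sum_it_i$ over non-negative $t_i$ subject to $\sum_it_ix_iA_i=Ax$. The choice $t_i\equiv1$ is feasible, so this linear program has an optimal vertex with all $t_i\le N+q$. The columns in the support of a vertex are linearly independent, and we extend them to a basis $B$. Then $x_i^B(Ax)=t_ix_i$. Since $y=Ax+X\beta$,
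\[
|x_i^B(y)|\le(N+q)|x_i|+C\norm\beta\qquad\text{for all }i.
\]
Let $\hlab$ be the first basis with this property. The bounds $\tau_ix_i^2\le G$, $\norm\beta^2\le G$ and $\tau_i\le G^2$ give (a).

(b) By \eqref{eq:post} and \eqref{eq:U}, $\pi(z)\E(e^{cG}\mid z)\le Ce^{-\phi(z)}/m$ for a small enough $c$. Let $l\ge1$ be an integer. On the event $\{\lab=B,\hlab=B',l\le G<l+1\}$, part (a) places $z$ in $D_B(Cl^3)\cap D_{B'}(Cl^3)$. By Markov's inequality and \eqref{eq:shift}, this event has probability at most
\begin{equation}\label{eq:layers}
Cl^Ce^{-cl}M_{BB'}/m .
\end{equation}
Summing over $l$ gives the first bound. The second follows from $M_{BB'}\le M_B$.

(c) Summing (b) over the bases gives $m\le CM_*$, and \eqref{eq:compare} gives $M_*\le Cm$. The tail bound now follows from \eqref{eq:layers}.
\end{proof}

\subsection{Reduction to a finite network}
In the next two lemmas $g$ is a bounded function of $z$. Put $g_j=P_1g$ if $\omega_j$ is one of the $\lambda_k$, and $g_j=P_2g$ if it is a weight. Then $g_j$ is a function of $(z,\theta)$ that does not depend on $z_j$, and $\norm{g-g_j}^2\le\Dir(g)$.

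\begin{lemma}\label{lem:local}
There is $t_0\ge1$, not depending on $y$, such that
\[
\norm g^2\le C\Dir(g)+2\int_{\bigcup_BD_B(t_0)}g^2\,d\pi .
\]
\end{lemma}

\begin{proof}
\emph{Large precisions.} In steps (i) and (ii), the conditional mean of each updated $\omega_j$ is at most a constant $C_0\ge1$. By the conditional Markov inequality,
\[
\int_{\{\omega_j>t\}}g^2d\pi\le2\Dir(g)+2\int_{\{\omega_j>t\}}g_j^2d\pi\le2\Dir(g)+\frac{2C_0}t\norm g^2 .
\]
Take $t=8JC_0$ and $O=\{\max_j\omega_j\le t\}$. Then $\int_{O^c}g^2d\pi\le2J\Dir(g)+\frac14\norm g^2$.

\emph{Large values of $Q$.} Start from $\pi$, and let $z'$ be the value of $z$ after step (i). By \eqref{eq:U},
\[
Q(z')\le\norm\beta^2+\sum_k\lambda_k'\sum_{k(i)=k}\eta_{b(i)}x_i^2 .
\]
The $k$th term of the sum has conditional mean at most $2a_k+q_k$. Given $z$, the vector $\beta$ has mean $X^TV^{-1}y$ and covariance at most $I$. We always have $XX^T\preceq V$. On $O$ we have $V\succeq XX^T+t^{-2}I$, and therefore $XX^T\preceq(1-c_1)V$ for a constant $c_1>0$. Thus
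\[
\E\{Q(z')\mid z\}\le(1-c_1\mathbf 1_O)Q(z)+C_1 .
\]
Put $H=Q+C_2$ with $C_2=8C_1/c_1$, and use primes for values at $z'$. The last display gives
\[
1-\frac{\E(H'\mid z)}H\ge\frac{c_1}2\mathbf 1_{O\cap\{Q>C_2\}}-\frac{c_1}8 .
\]
Also $(g^2/H-g'^2/H')(H-H')\le(g-g')^2$, because the difference of the two sides is a square. The pair $(z,z')$ is exchangeable, so
\[
\E\big[g^2\{1-\E(H'\mid z)/H\}\big]\le\tfrac12\E(g-g')^2=\norm{g-P_1g}^2 .
\]
Hence $\int_{O\cap\{Q>C_2\}}g^2d\pi\le(2/c_1)\Dir(g)+\frac14\norm g^2$.

\emph{The remaining set.} For $z\in O\cap\{Q\le C_2\}$, apply Lemma~\ref{lem:label}(a) at the $\theta$ that minimizes $U$. It shows that $z\in\bigcup_BD_B(t_0)$ for a constant $t_0$. Adding the three parts proves the lemma.
\end{proof}

Let $\Sigma_B$ be the covariance matrix of $\mu$ restricted to $D_B(t_0)$ and normalized, and put $\varsigma^2=1+\max_B\tr(\Sigma_B)$.

\begin{lemma}\label{lem:poincare}
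We have $\varsigma\le C\ell$. If $\xi_B$ is the posterior mean of $g$ given $D_B(t_0)$, then
\[
\int_{D_B(t_0)}(g-\xi_B)^2d\pi\le C\varsigma^2\Dir(g).
\]
\end{lemma}

\begin{proof}
Write $D=D_B(t_0)$. It contains every $z$ with $\min_jz_j\ge C\ell$, so $\mu(D)\ge e^{-C\ell}$. On $D$ the coordinates are bounded below, so $\phi(z)\ge c\norm z-C$. The normalized measure of $\{\norm z>s\}$ is therefore at most $Ce^{C\ell-cs}$, which gives $\varsigma\le C\ell$.

Let $z\in D$, and let $z^+\in D$ be obtained by adding a fixed $s\in[0,1]$ to $z_j$. Then $U(z^+,\theta)\le U(z,\theta)$, and the precision matrix of $\theta$ given $z$ is at most $e^2$ times that given $z^+$. The normal densities therefore satisfy
\[
\pi(\theta\mid z)\le e^{p+q+Q(z)/2}\,\pi(\theta\mid z^+)\le C\pi(\theta\mid z^+)\qquad\text{for all }\theta .
\]
By \eqref{eq:compare}, also $\pi(z)\le C\pi(z^+)$. Since $g_j(z,\theta)=g_j(z^+,\theta)$,
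\[
\{g(z^+)-g(z)\}^2\le2\{g(z)-g_j(z,\theta)\}^2+2\{g(z^+)-g_j(z^+,\theta)\}^2 .
\]
Integrating against $\pi(z)\pi(\theta\mid z)$ over $z\in D$ and all $\theta$, we obtain
\begin{equation}\label{eq:increment}
\int_D\{g(z^+)-g(z)\}^2\mu(dz)\le Cm\,\Dir(g),
\end{equation}
uniformly in $j$ and $s$.

Let $\bar g(z)=\int_{[0,1]^J}g(z+a)\,da$. This function is Lipschitz, and almost everywhere $\partial_j\bar g$ is an average of unit increments of $g$ in direction $j$. A translation by $a\in[0,1]^J$ maps $D$ into itself and changes $e^{-\phi}$ by a bounded factor. Using \eqref{eq:increment}, Jensen's inequality and a telescoping sum over the coordinates, we get
\[
\int_D\big\{(g-\bar g)^2+|\nabla\bar g|^2\big\}\,d\mu\le Cm\,\Dir(g).
\]
The restriction of $\mu$ to $D$ is log-concave. Lemma~\ref{lem:kls}, applied to $\bar g$, gives a constant $\xi$ with $\int_D(g-\xi)^2d\mu\le C\varsigma^2m\,\Dir(g)$. The claim follows from \eqref{eq:compare} and the minimizing property of the mean.
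\end{proof}

For a vector $\xi=(\xi_B)$ indexed by the bases, put
\[
\Net(\xi)=m^{-1}\sum_{B,B'}M_{BB'}(\xi_B-\xi_{B'})^2 .
\]

\begin{lemma}\label{lem:network}
\begin{enumerate}
\item $\Dir(\xi_{\lab})\le C\Net(\xi)$ for every $\xi$.
\item For every $f\in L^2(\pi)$ there is $\xi$ with $\norm{f-\xi_{\lab}}^2+\Net(\xi)\le C\varsigma^2\Dir(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\xi_{\lab}$ is fixed by $P_3$, and $\xi_{\hlab}$ is fixed by $P_1$ and $P_2$. So $\Dir(\xi_{\lab})\le2\norm{\xi_{\lab}-\xi_{\hlab}}^2$, and Lemma~\ref{lem:label}(b) applies.

(b) Let $g=\E(f\mid z)$, and let $\xi_B$ be its posterior mean given $D_B(t_0)$. Both sides of (b) are then continuous in $f$, so we may assume that $f$ is bounded. Put $\tilde f=\E(f\mid z,\theta)$. As $P_2f$ is a function of $(\lambda,\theta)$, we have $\norm{f-\tilde f}\le\norm{f-P_2f}$. As $d$ and $\theta$ are independent given $z$, we have $\tilde f-g=\E(f-P_3f\mid z,\theta)$. Hence $\norm{f-g}^2\le\Dir(f)$ and $\Dir(g)\le8\Dir(f)$.

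Integrate $(\xi_B-\xi_{B'})^2\le2(g-\xi_B)^2+2(g-\xi_{B'})^2$ over $D_B\cap D_{B'}$. By \eqref{eq:compare} and Lemma~\ref{lem:poincare}, this gives $\Net(\xi)\le C\varsigma^2\Dir(f)$.

Every $z\in\bigcup_BD_B(t_0)$ belongs to $D_{\lab(z)}(t_0)$. Lemma~\ref{lem:local}, applied to $g-\xi_{\lab}$, therefore yields
\[
\norm{g-\xi_{\lab}}^2\le C\Dir(g)+C\Dir(\xi_{\lab})+2\sum_B\int_{D_B(t_0)}(g-\xi_B)^2d\pi .
\]
By (a) and Lemma~\ref{lem:poincare}, the right-hand side is at most $C\varsigma^2\Dir(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:proof-all}
We prove the theorem with $\varsigma$ in place of $\ell$, which suffices by Lemma~\ref{lem:poincare}. Note that $\mathcal T,\mathcal V\ge1$.

\emph{Upper bounds.} Let $B_*$ maximize $M_B$. The Cauchy--Schwarz inequality along an optimal sequence without repetitions gives $(\xi_B-\xi_{B_*})^2\le Cm\Net(\xi)/\Mbar_{BB_*}$. With Lemma~\ref{lem:label}(b) and (c),
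\[
\norm{\xi_{\lab}-\xi_{B_*}}^2\le C\mathcal T\Net(\xi),\qquad\big(\E|\xi_{\lab}-\xi_{B_*}|\big)^2\le C\mathcal V\Net(\xi).
\]
Lemma~\ref{lem:network}(b) now shows that, for all $f$,
\[
\Var_\pi(f)\le C\varsigma^2\mathcal T\Dir(f),\qquad\big(\E|f-\E f|\big)^2\le C\varsigma^2\mathcal V\Dir(f).
\]
The first inequality says that $\delta^{-1}\le C\varsigma^2\mathcal T$. The second, with Lemma~\ref{lem:op}(b), gives $v\le C\varsigma^2\mathcal V$.

By Bayes' formula, the law of the chain after one sweep from $(\eta^0,\theta^0)$ has density
\[
\frac{\pi(\eta^0\mid\lambda,\theta^0)\,\pi(\theta^0\mid\lambda,\eta)}{\pi(\eta^0,\theta^0)}
\]
with respect to $\pi$. A density proportional to $t^{a-1}e^{-st}$ on $(0,\infty)$ or $(0,1]$, with $s\ge0$, is at most $a/t$. So the first factor is bounded in $\lambda$. The second is bounded by a polynomial in $\omega$, which is square integrable by Lemma~\ref{lem:label}(c). Lemma~\ref{lem:op}(a) therefore gives $\rho(y)\le1-\delta/12$, and $\trel\le C\varsigma^2\mathcal T$.

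\emph{Cuts.} For a set $\mathcal C$ of bases, put
\[
F=\{\lab\in\mathcal C\},\qquad\hat F=\{\hlab\in\mathcal C\},\qquad M_\partial=\max_{B\in\mathcal C,\,B'\notin\mathcal C}M_{BB'} .
\]
A point of $D_B(t)\setminus F$ lies in $D_{B'}(t)$ for some $B'\notin\mathcal C$. By \eqref{eq:shift}, \eqref{eq:compare} and Lemmas~\ref{lem:label}(b) and~\ref{lem:network}(a), for $B\in\mathcal C$ and fixed $t$,
\begin{equation}\label{eq:cut}
\Dir(\mathbf 1_F)+\pi(F\triangle\hat F)+\pi\{D_B(t)\setminus F\}\le\frac{CM_\partial}m,\qquad\pi(F)\ge\frac{cM_B-CM_\partial}m .
\end{equation}

\emph{Lower bounds.} Fix $B,B'$, and write $M=\min\{M_B,M_{B'}\}$ and $\Mbar=\Mbar_{BB'}$. Suppose first that $\Mbar\le c_0M$ for a small constant $c_0<1$. The set $\mathcal C=\{B'':\Mbar_{BB''}>\Mbar\}$ contains $B$ and not $B'$. It has $M_\partial\le\Mbar$, since otherwise an optimal sequence could be extended by one basis outside $\mathcal C$. Applying \eqref{eq:cut} to $\mathcal C$ and to its complement, we get
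\begin{equation}\label{eq:bottleneck}
\Var_\pi(\mathbf 1_F)\ge cM/m,\qquad\Dir(\mathbf 1_F)\le C\Mbar/m .
\end{equation}
Hence $\delta^{-1}\ge cM/\Mbar$. Lemma~\ref{lem:op}(b) with $f=g=\mathbf 1_F$ gives $v+1\ge cM^2/(M_*\Mbar)$. If $\Mbar>c_0M$, both inequalities are trivial. Thus $\delta^{-1}\ge c\mathcal T$ and $v+1\ge c\mathcal V$.

The sign of $u_1-\E(u_1\mid z)$ is annihilated by $P_3$, so its asymptotic variance is one. Hence $v\ge1$, and $v\ge c\mathcal V$.

Finally, by Lemma~\ref{lem:network}(b), the centred functions of $\lab$ satisfy the hypothesis on $\mathcal S$ in Lemma~\ref{lem:op}(c), with $\Lambda=C\varsigma^2$ and $k$ the number of bases. If $\Lambda\delta\le c_k$, then $\trel\ge c/\delta$. Otherwise $\trel\ge1\ge c/(\varsigma^2\delta)$. In both cases $\trel\ge c\mathcal T/\varsigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:ray}}\label{sec:proof-ray}
Let $S_B$ be the support of $x^B(w)$. Each $S_B$ is an explanation. Every explanation has this form, because its columns are linearly independent and extend to a basis. Fix $B,B'$ and put $S=S_B\cup S_{B'}$. We claim that, for large $R$,
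\begin{equation}\label{eq:mass}
cR^{-e(S)}\le M_{BB'}\le C(\log R)^JR^{-e(S)} .
\end{equation}

We have $|x_i^B(y)|\asymp R$ for $i\in S_B$, and $x_i^B(y)$ is bounded for other $i$. Let
\[
\Delta=\{z\ge0:\ s_i(z)\ge\log R\text{ for all }i\in S\}.
\]
For fixed $t$, adding a large constant to every coordinate maps each of the sets $\Delta$ and $D_B(t)\cap D_{B'}(t)$ into the other. In particular $M_{BB'}\asymp\mu(\Delta)$.

For $z\ge0$ we have $XX^T\preceq CI\preceq C\sum_i\tau_i^{-1}A_iA_i^T$. The Cauchy--Binet formula then gives $|\phi-\psi|\le C$, where
\[
\psi(z)=\alpha^Tz+\max_{\text{bases }B''}\sum_{i\in B''}s_i(z)=\alpha^Tz+\int_0^\infty\rank\big(A_{\{i:s_i(z)>a\}}\big)\,da .
\]
To see the second equality, note that a basis has at most $\rank(A_{\{i:s_i>a\}})$ elements with $s_i>a$. The basis chosen greedily, in decreasing order of $s_i$, attains this number for every $a$.

For $a\ge0$ define a set $T_a(z)$ as follows. If $\omega_j=\lambda_k$, include $j$ when $a<z_j$. If $\omega_{j'}$ is a weight of the same component, include $j'$ when $z_j\le a<z_j+z_{j'}$. Each index $j$ is then included for a set of values of $a$ of length $z_j$, and $I(T_a(z))=\{i:s_i(z)>a\}$. Therefore
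\begin{equation}\label{eq:layer}
\psi(z)=\int_0^\infty\chi\{T_a(z)\}\,da .
\end{equation}
If $z\in\Delta$, then $T_a(z)$ covers $S$ for all $a<\log R$, so $\psi(z)\ge e(S)\log R$.

Let $T^*$ be an optimal cover of $S$. It contains no weight together with the precision of its component, since dropping the weight would lower $\chi$. Let $z^*$ have coordinates $\log R$ on $T^*$ and zero elsewhere. Then $T_a(z^*)=T^*$ for $a<\log R$, and $T_a(z^*)$ is empty afterwards. So $z^*\in\Delta$ and $\psi(z^*)=e(S)\log R$. Integrating over $z^*+[0,1]^J$ gives the lower bound in \eqref{eq:mass}. On $\Delta$ we have $\psi\ge(\log R-1)e(S)+\psi/\log R$ and $\psi\ge\alpha^Tz$, which gives the upper bound.

By \eqref{eq:mass}, up to powers of $\log R$, the quantities $M_B$, $M_*$ and $\Mbar_{BB'}$ equal $R^{-e(S_B)}$, $R^{-e_*}$ and $R^{-h(S_B,S_{B'})}$. Theorem~\ref{thm:all} now gives the first assertion.

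If $T^*$ is unique, every other cover has $\chi\ge e(S)+c$. Every non-empty set has $\chi\ge c$. By \eqref{eq:layer}, for $z\in\Delta$,
\[
\psi(z)-e(S)\log R\ge c\int_0^\infty\mathbf 1\{T_a(z)\ne T_a(z^*)\}\,da\ge c\max_j|z_j-z_j^*| .
\]
Hence $\int_\Delta(1+\norm{z-z^*}^2)\,d\mu\le CR^{-e(S)}$. This removes the logarithm from \eqref{eq:mass}. Taking $B=B'$ and translating $D_B(t_0)$ into $\Delta$, it also shows that $\varsigma$ is bounded. The second assertion follows from Theorem~\ref{thm:all} in the form proved in Section~\ref{sec:proof-all}. \qed

\subsection{Proofs of Corollaries~\ref{cor:normal}--\ref{cor:single}}
With normal errors, call an explanation \emph{noisy} if it contains an error coordinate and \emph{clean} otherwise. Let $S_\varepsilon$ be the explanation made of error coordinates only, and put $e_0=2a_0+N$. Every cover of a noisy explanation contains $\lambda_0$. Hence $e(S_\varepsilon)=e_0$, and $e(S\cup S_\varepsilon)=e(S)\ge e_0$ for noisy $S$. Passing through $S_\varepsilon$ shows that $h(S,S')=\max\{e(S),e(S')\}$ when both are noisy. Moreover,
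\begin{equation}\label{eq:cross}
e(S\cup S')\ge e_0+\alpha_*\qquad\text{for $S$ noisy and $S'$ clean.}
\end{equation}

\emph{Proof of Corollary~\ref{cor:normal}.} (a) If $w\notin\col(Z)$, all explanations are noisy and $\Gamma=0$. Otherwise, a set $T$ attaining $\alpha_*$ covers a clean explanation $S'$, and $e(S')\le\alpha_*+r$. By \eqref{eq:cross}, $h(S_\varepsilon,S')\ge e_0+\alpha_*$. Thus $\Gamma\ge\min\{\alpha_*,e_0-r\}>0$.

(b) By (a) we may assume that $w\in\col(Z)$. By independence and minimality, a clean explanation meets exactly the blocks in which $w$ has a non-zero part. This gives the formula for $\alpha_*$. It also shows that all clean explanations, and all unions of two of them, have the same cost $e_1\le\alpha_*+r$. Since $e_0\ge r+2\alpha_*$, we have $e_1\le e_0-\alpha_*$ and $e_*=e_1$.

Two explanations of the same type contribute zero to $\Gamma$ and at most zero to $\gamma$. For $S$ noisy and $S'$ clean, \eqref{eq:cross} and the sequence $S,S_\varepsilon,S'$ give $h(S,S')=\max\{e(S),e_0+\alpha_*\}$. Such a pair contributes at most $\alpha_*$ to $\Gamma$, with equality for $S=S_\varepsilon$. It contributes at most $\alpha_*-e_0+e_1\le0$ to $\gamma$. \qed

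\emph{Proof of Corollary~\ref{cor:rank}.} A cover that contains some $\lambda_k$ has $\chi>(\nu+1)\kappa$. A cover of $S$ by weights alone has $\chi\ge\nu|S|+\rank(A_S)$, with equality for the smallest one. The union of two distinct clean explanations is a dependent set of non-zero columns, so it has at least $\kappa$ elements and rank at least $\kappa-1$. Hence $h(S,S')\ge(\nu+1)\kappa-1$ for any two distinct explanations of any $w$.

Take a relation $\sum_i\zeta_iA_i=0$ among $\kappa$ non-zero columns of $Z$. Write its support as $S\cup S'$ with $|S|=|S'|=\lceil\kappa/2\rceil$. For even $\kappa$, put $w=\sum_{i\in S}\zeta_iA_i$. For odd $\kappa$, let $S\cap S'=\{i_0\}$ and put $w=\sum_{i\in S\setminus S'}\zeta_iA_i+tA_{i_0}$ with $t\ne0,\zeta_{i_0}$. In both cases $S$ and $S'$ are explanations of cost $(\nu+1)\lceil\kappa/2\rceil$.

Suppose that $S''$ is a smaller clean explanation. Then $|S\cup S''|\ge\kappa$, which forces $\kappa$ to be odd and $S''$ to be disjoint from $S$. If the same $S''$ occurred for two values of $t$, its columns would span $A_{i_0}$, giving a dependent set with fewer than $\kappa$ elements. So we can choose $t$ for which no such $S''$ exists. Then $e_*=e(S)=e(S')$, and $\gamma\ge(\nu+1)\kappa-1-(\nu+1)\lceil\kappa/2\rceil$. \qed

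\emph{Proof of Corollary~\ref{cor:single}.} The explanations are the three singletons $S_\varepsilon,S_1,S_2$ whose columns are multiples of $w$. The rank assumption gives
\[
e(S_k)=\nu_k+1,\qquad e(S_1\cup S_2)=\nu_1+\nu_2+1<e_0,\qquad e(S_\varepsilon\cup S_k)=e_0+\min\{\nu_k,2a_k\}.
\]
So $h(S_1,S_2)=\nu_1+\nu_2+1$ and $h(S_\varepsilon,S_k)\le e_0+\nu_1$. The pair $(S_1,S_2)$ contributes $\nu_1$ to $\Gamma$ and $2\nu_1-\nu_2$ to $\gamma$. The pairs $(S_\varepsilon,S_k)$ contribute at most $\nu_1$ to $\Gamma$ and at most $2\nu_1+1-e_0<0$ to $\gamma$.

Now let $\nu_1=\nu_2=\nu$ and $\mathcal C=\{B:S_B=S_1\}$. By \eqref{eq:cut} and \eqref{eq:mass}, $\pi(F)=R^{o(1)}$ and $\Dir(\mathbf 1_F)\le R^{-\nu+o(1)}$. Put $f=\mathbf 1\{d_1>d^\circ\}$. Conditioning on $f=1$ gives the posterior of the model in which $\mathcal D_1$ is reduced to its points above $d^\circ$. In that model the function $\lab$ is unchanged, $S_2$ still has cost $\nu+1$, and $S_1$ has a strictly larger cost. The probability $\pi(f=1)$ is a constant times the ratio of the two marginal densities of $y$. Lemma~\ref{lem:label} and \eqref{eq:mass}, applied to both models, give $\pi(f=1)=R^{o(1)}$ and $\pi(F\mid f=1)\le R^{-c}$.

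Hence $|\Cov_\pi(f,\mathbf 1_F)|=R^{o(1)}$, and Lemma~\ref{lem:op}(b) gives $\sigma^2(f)\ge R^{\nu+o(1)}$. The reverse inequality follows from Theorem~\ref{thm:ray}. \qed

\subsection{Proofs of Propositions~\ref{prop:start} and~\ref{prop:other}}
For any cut, a $\pi$-invariant step that leaves $\theta$ unchanged also leaves $\mathbf 1_{\hat F}$ unchanged. Under stationarity it therefore changes $\mathbf 1_F$ with probability at most $2\pi(F\triangle\hat F)\le CM_\partial/m$. A step that leaves $z$ unchanged does not change $\mathbf 1_F$.

\emph{Proof of Proposition~\ref{prop:start}.} Let $\mathcal C$ consist of the bases with $S_B$ noisy. By Lemma~\ref{lem:label}, \eqref{eq:mass} and \eqref{eq:cross},
\[
\pi(F)\le R^{e_*-e_0+o(1)}\to0,\qquad M_\partial\le R^{-e_0-\alpha_*+o(1)} .
\]
In the first sweep, $\lambda_0$ is gamma with a fixed shape and a rate of order $R^2$. The other $\omega_j$ are independent of it and have a joint density that does not depend on $R$. Let $z^*$ have coordinate $\log R$ for $\lambda_0$ and zeros elsewhere, and fix $\epsilon'>0$. There is then a set of values of $z$, of probability at least $1-\epsilon'$, on which $\norm{z-z^*}$ and the density of $z$ are bounded uniformly in $R$.

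This set lies in $D_{B_\varepsilon}(t)$ for a fixed $t$, where $B_\varepsilon$ is the basis of error coordinates. On it, $\pi(z)\ge cR^{-e_0}/m$ by \eqref{eq:compare}, since $\psi(z^*)=e_0\log R$. Given $z$, the pair $(d,\theta)$ has its posterior conditional law at the end of the sweep. Apart from mass $\epsilon'$, the law of the chain at time one is thus at most $CmR^{e_0}$ times $\pi$ restricted to $D_{B_\varepsilon}(t)$. By \eqref{eq:cut} and the remark above,
\[
P^n(\mathsf x,F^c)\le\epsilon'+CnR^{e_0}M_\partial\le\epsilon'+nR^{-\alpha_*+o(1)} .
\]
Since $\epsilon'$ is arbitrary and $\pi(F)\to0$, the claim follows. \qed

\emph{Proof of Proposition~\ref{prop:other}.} Take the cut in \eqref{eq:bottleneck} for a pair of bases that attains $\mathcal T=R^{\Gamma+o(1)}$. Consider a stationary step that changes at most one $\omega_j$. The values of $z$ before and after it are comparable coordinatewise.

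By \eqref{eq:mass}, $M_\partial/m\ge R^{-C}$. So Lemma~\ref{lem:label}(a) and (c) give $t=C(\log R)^3$ such that, outside an event of probability $M_\partial/m$, both values satisfy $z\in D_{\lab(z)}(t)$. If in addition $\mathbf 1_F$ changes, the larger value lies in $D_B(t)\cap D_{B'}(t)$ for some $B\in\mathcal C$ and $B'\notin\mathcal C$. By \eqref{eq:shift} and \eqref{eq:compare}, this has probability at most $Ct^CM_\partial/m$.

Thus $n$ sweeps change $\mathbf 1_F$ with probability at most $nR^{o(1)}\Mbar/m$. One minus the autocorrelation equals this probability divided by $2\Var_\pi(\mathbf 1_F)$. By \eqref{eq:bottleneck}, it is at most $nR^{o(1)}/\mathcal T$. \qed

\section{Illustration: random intercepts and slopes}\label{sec:app}

The exponents can be computed from published summaries of a design. The $\beta$-HCG study in \citet{dCHb} has $N=375$ measurements on 124 women with normal pregnancies and 49 with abnormal ones. Of these, 35 and 17 were measured once, at a non-zero time. Each group has its own components, all gamma shapes equal one, and all grids start at $2$. Table~\ref{tab:exp} gives the exponents when the only measurement of one woman with an abnormal pregnancy tends to infinity.

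\begin{table}[h]
\centering\small
\caption{Exponents for one outlying subject with a single observation. M0--M3 are the models fitted by \citet{dCHb}.}\label{tab:exp}
\begin{tabular}{lrr}
\toprule
Random effects & $\Gamma$ & $\gamma$\\
\midrule
M0: normal intercepts & 2 & 0\\
M3: Student-$t$ intercepts & 2 & 0\\
M1: normal intercepts and slopes & 34 & 34\\
M2: Student-$t$ intercepts and slopes, individual weights & 2 & 2\\
M2 with the grids for the slopes starting at $4$ & 2 & 0\\
Bivariate Student-$t$ with known shape, one weight per woman & 2 & 0\\
\bottomrule
\end{tabular}
\end{table}

The rows for M0, M3 and shared weights follow from Corollary~\ref{cor:normal}, and the two rows for M2 from Corollary~\ref{cor:single}. Under M1 a whole component must be inflated. The intercept and slope explanations then cost $2+49=51$ each, and their union costs $4+(98-17)=85$. The noisy explanation costs $377$ and has barrier $379$, so both exponents equal $85-51=34$.

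In this design heavy tails reduce the exponent greatly, but they do not remove it. The table describes hypothetical contamination and says nothing against the Monte Carlo errors reported for the observed data.

\section{Discussion}\label{sec:disc}

For a fixed design, the dependence of the sampler on the data reduces, up to logarithms, to a finite network whose vertices are the bases of $(I_N\ Z)$. Competition between the errors and the random effects is enough to make the relaxation time grow polynomially. Competition between random effects with separate weights, which rank deficiency creates, can do the same to the Monte Carlo variance of posterior probabilities.

The results have three limitations. First, the constants depend on the design and the priors, and we do not control their growth with the number of subjects. The theorems therefore do not say how large an outlier must be before the exponents become visible. Second, $v(y)$ is a worst case over bounded functions, and we have not determined the exponents for the regression coefficients or the log-scales. Third, the proofs use a proper normal prior on $\beta$ and known shape matrices.

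By Proposition~\ref{prop:other}, an algorithm with a smaller exponent must at some step move $\theta$ together with at least two precisions or weights. Exchanging the variances of two proportional columns is a natural candidate for subjects with one observation. We leave open the construction of inexpensive moves that remove all barriers for a general design.

\appendix
\section{Proof of Lemma~\ref{lem:op}}\label{app:op}

Part (a) and the sector inequality below are known properties of products of projections; see \citet{DD1999} and \citet{CLM2023}. We include the short arguments, and work in the complexification of $L_0^2$.

(a) Put $f_0=f$ and $f_l=P_{4-l}f_{l-1}$, so that $f_3=Pf$. By Pythagoras' theorem,
\[
\Theta:=\norm f^2-\norm{Pf}^2=\sum_{l=1}^3\norm{f_{l-1}-f_l}^2 .
\]
Since $f_l$ is in the range of $P_{4-l}$, we have $\norm{f-P_{4-l}f}^2\le\norm{f-f_l}^2\le l\Theta$. Hence $\Dir(f)\le6\Theta$, which gives (a).

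(b) We have $\operatorname{Re}\langle(I-P)f,f\rangle=\frac12(\Theta+\norm{f-Pf}^2)\ge\Theta/2\ge\Dir(f)/12$. Since $f_{l-1}-f_l$ is orthogonal to the range of $P_{4-l}$, we also have $|\langle(I-P)f,g\rangle|\le\Theta^{1/2}\Dir(g)^{1/2}$. Taking $g=f$ shows that $\Theta\le4\Dir(f)$.

Let $\mathcal L=\sum_l(I-P_l)\succeq\delta I$. The preceding bounds say that $I-P=\mathcal L^{1/2}\mathcal A\mathcal L^{1/2}$, with $\norm{\mathcal A}\le2$ and $\operatorname{Re}\mathcal A\succeq I/12$. Consequently $\norm{\mathcal A^{-1}}\le12$ and $\operatorname{Re}\mathcal A^{-1}\succeq I/48$. For real centred $f$,
\[
\sigma^2(f)+\norm f^2=2\langle(I-P)^{-1}f,f\rangle\asymp\langle\mathcal L^{-1}f,f\rangle=\sup_g\frac{\langle f,g\rangle^2}{\Dir(g)} .
\]

(c) Let $\Pi$ be the spectral projection of $\mathcal L$ for $[0,1/(2\Lambda)]$. No non-zero function in its range is orthogonal to $\mathcal S$, so $\Pi$ has rank at most $k$. If $\Lambda\delta<\frac12$, then $\delta$ is an eigenvalue of $\mathcal L$ on this range. Put
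\[
\mathcal G=\delta(I-P)^{-1}=\delta\mathcal L^{-1/2}\mathcal A^{-1}\mathcal L^{-1/2},\qquad\mathcal G_0=\Pi\mathcal G\Pi .
\]
The bounds on $\mathcal A^{-1}$ give
\[
\norm{\mathcal G_0}\le12,\qquad\operatorname{Re}\tr\mathcal G_0\ge\tfrac1{48},\qquad\norm{\mathcal G-\mathcal G_0}\le24(2\Lambda\delta)^{1/2}.
\]
So $\mathcal G_0$ has an eigenvalue of modulus at least $2b$, where $b=1/(96k)$. It has at most $k$ non-zero eigenvalues. Hence some circle $|\zeta|=s$, with $b<s<2b$, is at distance at least $b/(2k+2)$ from its spectrum. By Cramer's rule, the resolvent of $\mathcal G_0$ on this circle is bounded by a constant that depends only on $k$.

If $c_k$ is small enough, the circle avoids the spectrum of $\mathcal G_0+a(\mathcal G-\mathcal G_0)$ for all $a\in[0,1]$. The Riesz projection for the exterior of the circle is continuous in $a$, so its rank is constant, finite and non-zero. It follows that $(\zeta-P)^{-1}$ is meromorphic in the disc $|\zeta-1|<\delta/s$ and has a pole there.

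Suppose that $\rho(y)<1-\delta/b$. Then the total variation bound holds with rate $1-\delta/b$ and some finite function $C(\cdot)$. Let $f$ be bounded and centred, and let $g$ be bounded and supported on a set where $C(\cdot)$ is bounded. The series $\sum_n\zeta^{-n-1}\langle P^nf,g\rangle$ is analytic on $|\zeta|>1-\delta/b$, a region that contains the disc. It equals $\langle(\zeta-P)^{-1}f,g\rangle$ for $|\zeta|>1$. Such $f$ and $g$ are dense in $L_0^2$ and $L^2(\pi)$, so the resolvent has no pole in the disc. This contradiction proves that $1-\rho(y)\le96k\delta$. \qed

\begin{thebibliography}{99}\small

\bibitem[Abrahamsen and Hobert(2017)]{AH2017}
Abrahamsen, T. and Hobert, J.~P. (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli} 23, 459--478.

\bibitem[Ascolani and Zanella(2024)]{AZ2024}
Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52, 869--894.

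\bibitem[Bakry et~al.(2008)]{BBCG2008}
Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13, 60--66.

\bibitem[Bobkov(1999)]{Bobkov1999}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.

\bibitem[Chlebicka et~al.(2023)]{CLM2023}
Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

\bibitem[Dawid(1973)]{Dawid1973}
Dawid, A.~P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.

\bibitem[de~la Cruz and Humeniy(2026a)]{dCHa}
de~la Cruz, R. and Humeniy, N. (2026a). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

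\bibitem[de~la Cruz and Humeniy(2026b)]{dCHb}
de~la Cruz, R. and Humeniy, N. (2026b). Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413.

\bibitem[de~la Cruz and Humeniy(2026c)]{dCHc}
de~la Cruz, R. and Humeniy, N. (2026c). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

\bibitem[Delyon and Delyon(1999)]{DD1999}
Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. \emph{Bull. Soc. Math. France} 127, 25--41.

\bibitem[Gagnon and Hayashi(2023)]{GH2023}
Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. arXiv:2204.02299.

\bibitem[Holley and Stroock(1988)]{HS1988}
Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115, 553--569.

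\bibitem[Justel and Pe\~na(1996)]{JP1996}
Justel, A. and Pe\~na, D. (1996). Gibbs sampling will fail in outlier problems with strong masking. \emph{J. Comput. Graph. Statist.} 5, 176--189.

\bibitem[Kannan et~al.(1995)]{KLS1995}
Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 541--559.

\bibitem[Lange et~al.(1989)]{Lange1989}
Lange, K.~L., Little, R.~J.~A. and Taylor, J.~M.~G. (1989). Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.} 84, 881--896.

\bibitem[Liu and Hodges(2003)]{LH2003}
Liu, J. and Hodges, J.~S. (2003). Posterior bimodality in the balanced one-way random-effects model. \emph{J. R. Stat. Soc. B} 65, 247--255.

\bibitem[Madras and Randall(2002)]{MR2002}
Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 581--606.

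\bibitem[O'Hagan(1979)]{OHagan1979}
O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. \emph{J. R. Stat. Soc. B} 41, 358--367.

\bibitem[Papaspiliopoulos and Roberts(2008)]{PR2008}
Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} 36, 95--117.

\bibitem[Pinheiro et~al.(2001)]{Pinheiro2001}
Pinheiro, J.~C., Liu, C. and Wu, Y.~N. (2001). Efficient algorithms for robust estimation in linear mixed-effects models using the multivariate $t$ distribution. \emph{J. Comput. Graph. Statist.} 10, 249--276.

\bibitem[Swanson(2024)]{Swanson2024}
Swanson, D.~M. (2024). Blocked Gibbs sampling for improved convergence in finite mixture models. arXiv:2411.00371.

\bibitem[Yu and Meng(2011)]{YM2011}
Yu, Y. and Meng, X.-L. (2011). To center or not to center: that is not the question. \emph{J. Comput. Graph. Statist.} 20, 531--570.

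\end{thebibliography}
\end{document}
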